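# A square-root law for the stress in a scalar Tresca-type problem on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adly, Bourdin and Caubet showed, under a twice epi-differentiability assumption, that the derivative of the solution to a scalar Tresca-type problem with respect to the load is a weak solution to a Signorini-type problem. We ask how the stress, and in particular the friction force, responds to the load. We work on a smooth bounded domain of dimension $d\ge2$, with loads in a bounded subset of $C^{0,\alpha}$, and we assume nothing on the stick and slip zones. We prove that the stress is $\frac12$-Hölder continuous in the uniform norm with respect to the $L^p$-norm of the load, $p>d$, and that this exponent cannot be improved in general. Along a monotone Lipschitz loading path, the rate of the friction force is in weak $L^2$ in time at every boundary point, hence in $L^m(\Gamma)$ for all $m<2$ at almost every time. The exponent $2$, which is required of a strong solution, is not reached: for a nonnegative nonzero load increment in $L^p$, the Signorini-type problem has no strong solution when stick and slip coexist on a component of the boundary.

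**Keywords:** Tresca-type problem; Signorini-type problem; sensitivity analysis; friction force; mixed boundary value problem.

**AMS Classification:** 49Q12, 35J86, 35R35, 74M10.

## 1 Introduction

**Mechanical context.** Under Tresca's law, a body sticks to its support as long as the friction force is below a threshold, and it may slip once the threshold is reached. The scalar model is
$$-\Delta u+u=f\ \text{ in }\Omega,\qquad |\partial_{\rm n}u|\le1\ \text{ and }\ u\,\partial_{\rm n}u=-|u|\ \text{ on }\Gamma:=\partial\Omega. \tag{TP}$$
We call $f$ the load, $\nabla u$ the stress and $q:=-\partial_{\rm n}u$ the friction force. The boundary splits into a slip zone, a stick zone and two limiting zones:
$$\Gamma^u_{\rm N}:=\{u\neq0\},\qquad \Gamma^u_{\rm D}:=\{|q|<1\},\qquad \Gamma^u_{\rm S\pm}:=\{u=0,\ q=\pm1\}.$$

**Motivations.** Let the load $f_t$ depend on a parameter. Adly, Bourdin and Caubet [1, Theorem 3.16] proved, assuming a formula for the second-order epi-derivative of the friction functional, that $h=u_0'$ exists in $H^1(\Omega)$ and is the weak solution to
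$$\begin{cases}-\Delta h+h=g&\text{in }\Omega,\\ \partial_{\rm n}h=0&\text{on }\Gamma_{\rm N},\\ h=0&\text{on }\Gamma_{\rm D},\\ \pm h\ge0,\ \ \pm\partial_{\rm n}h\ge0,\ \ h\,\partial_{\rm n}h=0&\text{on }\Gamma_{\rm S\pm},\end{cases}\tag{SP}$$
with $g=f_0'$ and the decomposition associated with $u_0$. They call $h\in H^1(\Omega)$ a *strong solution* if the equation holds, $\partial_{\rm n}h\in L^2(\Gamma)$, and the boundary conditions hold almost everywhere. The last assertion of their theorem takes $\partial_{\rm n}u_0'\in L^2(\Gamma)$ as a hypothesis.

The energy method controls $\partial_{\rm n}u_0'$ only in $H^{-1/2}(\Gamma)$, whereas Tresca's law compares the friction force with the threshold point by point. This suggests the question studied here. *How fast can the friction force change with the load at a given point, and how integrable is its rate of change?*

**Main results.** Let $\Gamma$ be smooth, let $p>d\ge 2$, and let the loads stay in a bounded subset of $C^{0,\alpha}(\overline\Omega)$.

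1. With $\Psi(z):=z-\frac12z|z|$, the map $f\mapsto\Psi(q)$ is Lipschitz from $L^p(\Omega)$ to $L^\infty(\Gamma)$. Moreover
$$\|\nabla \tilde u-\nabla u\|_{L^\infty(\Omega)}\le C\|\tilde f-f\|_{L^p(\Omega)}^{1/2}$$
(Theorem 3.8). An example shows that the exponent is optimal.
2. Along a path $t\mapsto f_t$ that is Lipschitz in $L^p(\Omega)$, at almost every time, $\partial_{\rm n}u_t'\in L^1(\Gamma)$ and Signorini's conditions hold almost everywhere. If the path is monotone, a weak $L^2$ estimate holds, and $\partial_{\rm n}u_t'\in L^m(\Gamma)$ for all $m<2$ at almost every time (Theorem 3.10).
3. If $g\in L^p(\Omega)$ is nonnegative and nonzero, then (SP) has a strong solution if and only if each component of $\Gamma$ lies, up to a null set, in $\Gamma_{\rm D}\cup\Gamma_{\rm S-}$ or in $\Gamma_{\rm N}\cup\Gamma_{\rm S+}$ (Theorem 3.6).

The $L^2$ hypothesis of [1] also fails in the two-dimensional numerical example of that paper (Section 4).

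**Methodology.** Where $u\ge0$, the margin $1-q$ vanishes outside the stick zone, while the derivative of $u$ with respect to the load vanishes inside it. These two functions satisfy mixed problems with complementary Dirichlet sets. We construct a barrier $W$ for the first problem such that $y/W$ is a barrier for the second, $y$ being the distance to the boundary. The unknown geometry then cancels in the product. The negative result rests on a Rellich identity and a monotonicity formula of Weiss type [25].

**Additional comments.** Sensitivity analysis in the energy space goes back to Mignot [16] and, for friction, to Sokołowski [20]; see also [5, 7]. Serfaty and Serra [19] obtained fine stability estimates for the classical obstacle problem with a regular free boundary. For the Signorini problem, interpolation between the maximum principle and the optimal $C^{1,1/2}$ regularity [3] gives only the exponent $1/3$ for the stress. We know of no earlier estimate with the exponent $1/2$, even for that problem (see Corollary 3.9). A planar precedent for squaring the traction is the formula for the squared density of an equilibrium measure in [9].

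The $L^m$ estimates for mixed problems in [10, 17, 21] need geometric conditions on the interface. Generic smoothness of the interface is proved in [11] for the Signorini problem in low dimensions. Failure of $L^2$ estimates is classical for the model $\operatorname{Re}\sqrt z$, and is shown in [24] for Lipschitz interfaces within a face of a polyhedron. Our results need no condition on the interface.

The product estimate that we use is of Alt–Caffarelli–Friedman type. Terracini, Verzini and Zilio [22] introduced such estimates for traces with disjoint supports, with an exponent that they left undetermined. We need the endpoint exponent and prove the required form in Section 2. It serves here as a tool, and we claim no priority for it.

**Organization of the paper.** Section 2 constructs the barriers. Section 3 contains the main results, Section 4 two examples, and Section 5 concluding remarks. Appendix A proves the regularity of solutions to (TP) used in Section 3.

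## 2 Barriers for mixed problems on a flat boundary

We write $X=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, $e:=(0,1)$ and $\Pi:=\{y=0\}$. The ball $B_r$ is centered at $0$, and $B_r^+:=B_r\cap\{y>0\}$, $B_r':=B_r\cap\Pi$. We set
$$[v]_r^2:=r^{-d}\int_{B_r}\big(v^2+r^2|\nabla v|^2\big).$$

Let $K\subset\Pi$ be closed. We say that $v\in H^1(B_R)$ *vanishes on $K$* if $\eta v\in H^1_0(B_R\setminus K)$ for all $\eta\in C_c^\infty(B_R)$. This holds if $v$ is continuous and zero on $K$. If $v$ vanishes on $K$ and is harmonic in $B_R\setminus K$, it is standard that $|v|$ is subharmonic in $B_R$ and tends to $0$ at every point of $K\cap B_R$ outside a polar set.

### 2.1 A pair of barriers

**Definition 2.1.** A *barrier* for $K$ is a positive continuous superharmonic function $Q$ on $\mathbb R^d\setminus K$, even in $y$ and smooth for $y>0$, such that $Q(e)=1$ and
$$y|\nabla Q|^2\le Q\,Q_y\qquad\text{for }y>0.\tag{1}$$
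Its *profile* is $\omega(r):=Q(re)$.

Inequality (1) is equivalent to $|\nabla\log(Q/\sqrt y)|\le1/(2y)$, so it is invariant under $Q\mapsto y/Q$. It implies that $Q$ and $y/Q$ are nondecreasing in $y>0$, and that $|\nabla_x\log Q|\le 1/(2y)$. Hence $\omega(r)$ and $r/\omega(r)$ are nondecreasing, and $r\le\omega(r)\le1$ for $r\le1$. Comparing with the point $(x,R)$ gives
$$\frac{|y|}{2R}\,\omega(R)\le Q\le2\,\omega(R)\qquad\text{in }B_R\setminus K.\tag{2}$$

**Lemma 2.2.** *Let $W=y+T$, where $T$ is the Poisson integral of a nonnegative function in $C_c^\infty(\Pi)$. If $W_y\ge0$ on $\Pi$, then $W$ satisfies (1).*

*Proof.* Fix a unit vector $\xi\in\mathbb R^{d-1}$, $b\in\mathbb R$ and $\varepsilon>0$. Write $x\cdot\xi-b=\rho\cos\theta$ and $y=\rho\sin\theta$ with $0<\theta<\pi$. Set
$$a(\theta):=\tfrac12\tan(\theta/2),\qquad \zeta:=W_\theta+a(\theta)(W+\varepsilon).$$
The function $W_\theta$ is harmonic, $a'=\frac14+a^2>0$ and $a''=2aa'$. Therefore $\Delta\zeta=2a'\rho^{-2}\zeta$, and $\zeta$ has no negative interior minimum.

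The term $y$ contributes $\rho\cos^2(\theta/2)\ge0$ to $\zeta$, so $\zeta\ge\varepsilon a-\rho|\nabla T|$. Since $|\nabla T|\le C(1+|X|)^{-d}$, the lower limit of $\zeta$ is nonnegative at infinity, on $\{\rho=0\}$ and on $\{\theta=\pi\}$. On $\{\theta=0\}$ we have $\zeta=\rho W_y\ge0$. Thus $\zeta\ge0$.

Let $\varepsilon\to0$ and multiply by $2\tau$, where $\tau:=\tan(\theta/2)$. We obtain
$$\tau^2(W-yW_y)-2\tau y\,\xi\cdot\nabla_xW+yW_y\ge0.$$
At a fixed point, $\tau>0$ is arbitrary because $b$ is, and $\xi$ is arbitrary too. The discriminant gives $y^2|\nabla_xW|^2\le yW_y(W-yW_y)$, which is (1). □

**Proposition 2.3.** *Let $S$ be a bounded relatively open subset of $\Pi$. There is a barrier $W$ for $\Pi\setminus S$, harmonic outside $\Pi\setminus S$, such that $|y|/W$ extends to a barrier for $\overline S$.*

*Proof.* Let $T$ minimize $\frac12\int_{y>0}|\nabla T|^2-\int_ST$ in the completion of $C_c^\infty(\{y>0\}\cup S)$ for the Dirichlet norm. Then $T\ge0$, and $T$ is the Poisson integral of its trace, which has compact support. Extend $T$ evenly and set $W:=|y|+T$. This function vanishes on $\Pi\setminus S$ and is positive and harmonic elsewhere. Hence it is subharmonic in $\mathbb R^d$.

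Its mollifications in $x$ are even and subharmonic, so their one-sided derivative in $y$ is nonnegative on $\Pi$. Lemma 2.2 applies to them, and in the limit $W$ satisfies (1). So does $V:=y/W$, and
$$\Delta V=-2W^{-3}\big(WW_y-y|\nabla W|^2\big)\le0\qquad\text{for }y>0.$$
Near a point of $\Pi\setminus\overline S$, the odd extension of $W$ is harmonic, so $W/|y|\ge1$ is smooth. Thus $|y|/W$ is smooth, positive and superharmonic in $\mathbb R^d\setminus\overline S$. It remains to divide $W$ by $W(e)$. □

### 2.2 Decay estimates

**Lemma 2.4.** *Let $K$ have a barrier $Q$ with profile $\omega$. If $z\in H^1(B_R)$ vanishes on $K$ and is harmonic in $B_R\setminus K$, then*
$$[z]_r\le C(d)\,\frac{\omega(r)}{\omega(R)}\,[z]_R\qquad\text{for }0<r\le R.$$

*Proof.* We use a comparison familiar from the theory of such domains (cf. [4]). Suppose first that $R=1$ and $|z|\le1$. Given $X_0=(x_0,y_0)\in B_{1/2}$, let $P:=|x-x_0|^2-(d-1)y^2$. This polynomial is harmonic and nonnegative on $\Pi$. On $\partial B_1$ it satisfies $4P\ge1-4d|y|$, while $8dQ\ge4d|y|$ by (2). The maximum principle, which allows a polar exceptional set, gives $|z|\le4P+8dQ$ in $B_1\setminus K$. As $P(X_0)\le0$, we get $|z|\le8dQ$ in $B_{1/2}\setminus K$.

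In general, apply this after rescaling $B_{R/2}$ to $B_1$, and use $\sup_{B_{R/2}}|z|\le C[z]_R$. By (2), $\sup_{B_{2r}}|z|\le C[z]_R\,\omega(r)/\omega(R)$ for $r\le R/8$. Caccioppoli's inequality concludes. For $r>R/8$ the claim is immediate. □

**Proposition 2.5.** *Let $K$ have a barrier with profile $\omega$. Let $r_0\le1$, $p>d$ and $0<\beta\le1-d/p$. Let $A$ be symmetric and uniformly elliptic, with $|A-I|\le C_0|X|$. Suppose that $v\in H^1(B_{r_0})$ vanishes on $K$, that*
$$\int A\nabla v\cdot\nabla\varphi=\int (F\varphi+G\cdot\nabla\varphi)\qquad\text{for all }\varphi\in H^1_0(B_{r_0}\setminus K),$$
*and that $\|v\|_{H^1}\le\Lambda$, $\|F\|_{L^p}\le\Lambda$ and $|G|\le\Lambda|X|^\beta$. Then*
$$\sup_{B_r}|v|\le C\Lambda\,\omega(r)\qquad\text{for }r\le r_0/2,$$
*where $C$ does not depend on $K$, $\omega$, $v$ or $\Lambda$.*

*Proof.* Put $r_j:=2^{-j}r_0$, $\omega_j:=\omega(r_j)$ and $m_j:=[v]_{r_j}$. Let $z_j\in v+H^1_0(B_{r_j}\setminus K)$ be harmonic in $B_{r_j}\setminus K$. Testing with $v-z_j$ gives
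$$[v-z_j]_{r_j}\le C\big(r_jm_j+\Lambda r_j^{1+\beta}\big).$$
In $B_{r_{k+1}}$ write $v=z_0+\sum_{j=1}^k(z_j-z_{j-1})+(v-z_k)$. Apply Lemma 2.4 to $z_0$ in $B_{r_0}$ and to $z_j-z_{j-1}$ in $B_{r_j}$. Since $\omega_j\le2\omega_{j+1}$ and $r_j\le\omega_j$, we find
$$\frac{m_{k+1}}{\omega_{k+1}}\le C\Lambda+C\sum_{j=0}^k\Big(r_j\frac{m_j}{\omega_j}+\Lambda r_j^\beta\Big).$$
The discrete Gronwall lemma yields $m_k\le C\Lambda\omega_k$. Finally $\sup_{B_r}|v|\le C([v]_{2r}+\Lambda r^{1+\beta})$ by local boundedness at a Dirichlet boundary [12, Theorem 8.25]. □

## 3 Main results

### 3.1 Functional setting and basic results

From now on $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and connected, with $C^\infty$ boundary. We fix $p\in(d,\infty)$, $\alpha\in(0,1)$ and $M>0$, and we set
$$\mathcal F:=\{f\in C^{0,\alpha}(\overline\Omega)\mid\|f\|_{C^{0,\alpha}}\le M\}.$$
Except in Section 3.2, constants depend only on $\Omega,p,\alpha,M$. The solution to (TP) is characterized by [1, Section 3.3]
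$$\langle u,\varphi\rangle_{H^1(\Omega)}+\int_\Gamma q\varphi=\int_\Omega f\varphi\quad\text{for all }\varphi\in H^1(\Omega),\qquad q\in\partial|\cdot|(u)\ \text{ a.e. on }\Gamma.\tag{3}$$
We write $\tilde u,\tilde q$ for the objects associated with a second load $\tilde f$.

**Lemma 3.1.** *Let $w\in H^1(\Omega)$ and $\mu\in L^2(\Gamma)$ satisfy $\mu w\ge0$ on $\Gamma$ and*
$$\langle w,\varphi\rangle_{H^1(\Omega)}+\int_\Gamma\mu\varphi=\int_\Omega (g\varphi+G\cdot\nabla\varphi)\qquad\text{for all }\varphi\in H^1(\Omega).$$
*Then $\|w\|_{H^1}+\|w\|_{L^\infty}\le C(\|g\|_{L^p}+\|G\|_{L^p})$. If $G=0$, then $\langle w^\pm,\varphi\rangle_{H^1(\Omega)}\le\int_\Omega g^\pm\varphi$ for all $\varphi\ge0$.*

*Proof.* This is Stampacchia's truncation argument. The boundary term is nonnegative for the test functions $(w-k)^+$ with $k\ge0$, and $\varphi\min(w^+/\varepsilon,1)$ with $\varphi\ge0$ smooth. The same applies to $-w$. □

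The lemma applies to $w=\tilde u-u$ and $\mu=\tilde q-q$.

Around $s\in\Gamma$ we use *normal coordinates* $(x,y)\mapsto\psi(x)-y\,{\rm n}(\psi(x))$. Here $\psi$ parameterizes $\Gamma$, $\psi(0)=s$ and $D\psi(0)$ is an isometry. These charts can be chosen on a half-ball of fixed radius, with uniform bounds. The equation becomes
$$\operatorname{div}(A\nabla u)=J(u-f),\qquad A=\begin{pmatrix}A'&0\\0&J\end{pmatrix},\qquad A(0)=I,$$
where $J$ is the Jacobian, and $q=u_y$ on $\Pi$. Functions and coefficients are extended evenly in $y$, so that $A$ is Lipschitz.

**Proposition 3.2.** *There is $\beta>0$ such that $\|u\|_{H^2(\Omega)}+\|u\|_{C^{1,\beta}(\overline\Omega)}\le C$ for all $f\in\mathcal F$.*

The proof is in Appendix A. We take $\beta\le\min(\alpha,1-d/p)$. By Lemma 3.1 and interpolation, $f\mapsto u$ is continuous from $\mathcal F$, with the $L^p$-norm, to $C^1(\overline\Omega)$.

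**Lemma 3.3.** *Let $f,\tilde f\in\mathcal F$. If $f\le\tilde f$, then $q\le\tilde q$. In general, $\|\tilde q-q\|_{L^1(\Gamma)}\le\|\tilde f-f\|_{L^1(\Omega)}$.*

*Proof.* If $f\le\tilde f$, then $u\le\tilde u$ by Lemma 3.1. At a boundary point where $u<\tilde u$, we have $q\le\tilde q$ by monotonicity of $\partial|\cdot|$. Where $u=\tilde u$, the inward derivative of $\tilde u-u$ is nonnegative, with the same conclusion. Taking $\varphi=1$ in (3) gives the $L^1$ bound for ordered loads. As in [8], the general case follows by comparison with the Hölder continuous loads $\max(f,\tilde f)$ and $\min(f,\tilde f)$. □

We also use three classical facts on smooth domains.

* **(F1)** If $h\in H^1(\Omega)$ is harmonic and $\partial_{\rm n}h\in L^2(\Gamma)$, the nontangential maximal function of its gradient satisfies $\|(\nabla h)^*\|_{L^2(\Gamma)}\le C\|\partial_{\rm n}h\|_{L^2(\Gamma)}$ [13].
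* **(F2)** The Poisson kernel of $\Omega$ is at least $c\operatorname{dist}(X,\Gamma)|X-\xi|^{-d}$ [14].
* **(F3)** The Neumann kernel $\mathcal N$ of $-\Delta+1$ satisfies $|\nabla_X^k\mathcal N(X,\xi)|\le C|X-\xi|^{2-d-k}$ for $k=1,2$ [15].

Finally, let $\nu$ be a smooth vector field on $\overline\Omega$ equal to $\nabla\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. In the sense of distributions,
$$\Delta(\nu\cdot\nabla u)=\operatorname{div}\Big(\nu\Delta u+2\sum_j\partial_ju\,\nabla\nu_j\Big)-(\operatorname{div}\nu)\Delta u-\Delta\nu\cdot\nabla u.\tag{4}$$

### 3.2 Strong solutions to a general Signorini-type problem

In the next two statements, $h\in H^1(\Omega)$ satisfies
$$-\Delta h+h=g\in L^p(\Omega),\qquad\partial_{\rm n}h\in L^2(\Gamma),\qquad h\,\partial_{\rm n}h=0\ \text{ a.e. on }\Gamma.\tag{5}$$
Constants may depend on $h$. By Lemma 3.1, $h$ is bounded. Let $Z\subset\Gamma$ be the support of $\partial_{\rm n}h$.

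**Lemma 3.4.** *For all $s\in Z$ and $r>0$, we have $\int_{\Omega\cap B(s,r)}h^2\le Cr^{d+6/5}$.*

*Proof.* Write $h$ as the sum of a function in $W^{2,p}(\Omega)$ and a harmonic function, and approximate the Neumann data of the latter by smooth data. By (F1), $(\nabla h)^*\in L^2(\Gamma)$. Moreover $h$ is an $H^1(\Omega)$-limit of $W^{2,p}$ functions with the same Laplacian, whose traces converge in $H^1(\Gamma)$ and whose normal derivatives converge in $L^2(\Gamma)$. Rellich's identities therefore hold for $h$. Since the tangential gradient $\nabla_\Gamma h$ vanishes a.e. on $\{h=0\}$, we have $\partial_{\rm n}h\,\nabla_\Gamma h=0$ a.e.

Take normal coordinates at any $s\in\Gamma$. Let $\Sigma_r:=\partial B_r\cap\{y>0\}$ and
$$D(r):=\int_{B_r^+}|\nabla h|^2,\qquad H(r):=r^{1-d}\int_{\Sigma_r}h^2.$$
Multiply $\operatorname{div}(A\nabla h)=F:=J(h-g)$ by $h$ and by $X\cdot\nabla h$. All the terms on $\Pi$ vanish. For a.e. $r$, with $h_r$ the radial derivative,
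$$D=\int_{\Sigma_r}hh_r+E_1,\qquad rD'=(d-2)D+2r\int_{\Sigma_r}h_r^2+E_2,$$
where
$$|E_1|+|E_2|\le C\Big(rD+r^2D'+\int_{\Sigma_r}h^2+\int_{B_r^+}|F|(|h|+r|\nabla h|)\Big).$$
Caccioppoli's inequality holds for the same reason. In particular $[h]_r\le C$.

For $\kappa\in(0,1)$ set $\mathcal E(r):=r^{-2\kappa}(r^{2-d}D-\kappa H)$. The two identities give
$$\mathcal E'=r^{1-d-2\kappa}\Big(\frac2r\int_{\Sigma_r}(rh_r-\kappa h)^2+E_2-2\kappa E_1\Big),\qquad (r^{-2\kappa}H)'=\frac2r\,\mathcal E-2r^{1-d-2\kappa}E_1.\tag{6}$$

Now let $s$ be a density point of $\{h=0\}\subset\Gamma$ and a Lebesgue point of $((\nabla h)^*)^2$. Then $D(r)=O(r^d)$. The trace and Poincaré inequalities, for functions vanishing on half of $B_r'$, give $H(r)=O(r^2)$. Hence $\mathcal E(0^+)=0$.

Suppose that $[h]_r\le Cr^{\kappa_0}$, where $\kappa_0\ge0$ and $\varepsilon:=1+\kappa_0-2\kappa>0$. Since $p>d$, we have $\int_{r/2}^r(|E_1|+|E_2|)\le Cr^{d+\kappa_0}$, and so
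$$\int_0^r\rho^{1-d-2\kappa}(|E_1|+|E_2|)\,d\rho\le Cr^\varepsilon.$$
The first formula in (6) gives $\mathcal E(r)\ge-Cr^\varepsilon$. Integrating the second from $r$ to a fixed radius gives $H(r)\le Cr^{2\kappa}$. By Caccioppoli's inequality, $[h]_r\le Cr^\kappa$.

We apply this with $(\kappa_0,\kappa)=(0,\frac25)$ and then with $(\frac25,\frac35)$. The constants do not depend on $s$. The points $s$ considered have full measure in $\{\partial_{\rm n}h\ne0\}$, so the estimate extends to $Z$ by continuity. □

**Proposition 3.5.** *Let $\gamma\subset\Gamma$ be connected and relatively open. Suppose that $h\ge0$ and $g\ge0$ in a neighborhood of $\gamma$ in $\Omega$. Then $h=0$ a.e. on $\gamma$, or $\partial_{\rm n}h=0$ a.e. on $\gamma$.*

*Proof.* If $\gamma\cap Z=\emptyset$, the second alternative holds. If $\gamma\subset Z$, the first holds by Lemma 3.4, because the trace is a.e. the limit of averages.

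Otherwise, by connectedness, some small open geodesic ball in $\gamma\setminus Z$ touches $Z$ at a point $s\in\gamma$. Choose normal coordinates at $s$ in which this ball is locally $\{x_1>0\}$, and let $K:=\Pi\cap\{x_1\le0\}$. Near $0$ and outside $K$, the even extension of $h$ is a continuous nonnegative supersolution for $\mathcal L:=-\operatorname{div}(A\nabla\cdot)+J$. It is not identically zero since $s\in Z$, so it is positive there.

Set
$$P:=\operatorname{Re}\sqrt{x_1+iy}-\frac{|X|^{1/2}}{320d},\qquad b:=(P^+)^{11/10}.$$
The closure of the cone $\mathcal C:=\{P>0\}$ meets $K$ only at $0$. In $\mathcal C$ we have $P\le|X|^{1/2}$, $|\nabla P|\ge\frac14|X|^{-1/2}$ and $\Delta P\ge-\frac1{320}|X|^{-3/2}$. Therefore
$$\Delta b=\tfrac{11}{10}P^{-9/10}\big(\tfrac1{10}|\nabla P|^2+P\Delta P\big)\ge\tfrac1{320}P^{-9/10}|X|^{-1}.$$
On the other hand, $|\mathcal Lb+\Delta b|\le C(|X||D^2b|+|\nabla b|+b)\le CP^{-9/10}$. Thus $\mathcal Lb\le0$ in $\mathcal C\cap B_{r_1}$ for a small $r_1$.

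As $h$ has a positive minimum on $\overline{\mathcal C}\cap\partial B_{r_1}$, the maximum principle gives $h\ge cb$ in $\mathcal C\cap B_{r_1}$. Hence $\int_{B_r^+}h^2\ge cr^{d+11/10}$, which contradicts Lemma 3.4. □

**Theorem 3.6.** *Let $\Gamma=\Gamma_{\rm N}\cup\Gamma_{\rm D}\cup\Gamma_{\rm S-}\cup\Gamma_{\rm S+}$ be any measurable partition, and let $g\in L^p(\Omega)$ be nonnegative and nonzero. Then (SP) has a strong solution if and only if each connected component of $\Gamma$ is contained, up to a null set, in $\Gamma_{\rm D}\cup\Gamma_{\rm S-}$ or in $\Gamma_{\rm N}\cup\Gamma_{\rm S+}$.*

*Proof.* A strong solution $h$ satisfies (5). It is nonnegative by Lemma 3.1, hence positive in $\Omega$. By Proposition 3.5, it satisfies a homogeneous Dirichlet or Neumann condition on each whole component $\gamma$, so $h\in W^{2,p}(\Omega)$. In the Dirichlet case, Hopf's lemma gives $\partial_{\rm n}h<0$ on $\gamma$, so $\gamma\cap(\Gamma_{\rm N}\cup\Gamma_{\rm S+})$ is null. In the Neumann case it gives $h>0$ on $\gamma$, so $\gamma\cap(\Gamma_{\rm D}\cup\Gamma_{\rm S-})$ is null.

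Conversely, impose the Dirichlet condition on the components of the first kind and the Neumann condition on the others. The solution is nonnegative and belongs to $W^{2,p}(\Omega)$. It is therefore a strong solution to (SP). □

### 3.3 The stress in the Tresca-type problem

By Proposition 3.2 we can fix $r_0\le1$ such that, in normal coordinates at any $s$ with $q(s)\ge0$, we have $q>-\frac12$ on $B'_{2r_0}$. In particular $u\ge0$ there. Below, $\delta:=\|\tilde f-f\|_{L^p(\Omega)}$, and upper limits are taken as $\delta\to0$ with $f$ fixed and $\tilde f\in\mathcal F$.

**Proposition 3.7.** *For all $f\in\mathcal F$ and $s\in\Gamma$,*
$$(1-|q(s)|)\,\limsup\frac{|\tilde q(s)-q(s)|}{\delta}\le C\qquad\text{if }|q(s)|<1,\tag{7}$$
$$|\nabla_\Gamma u(s)|\,\limsup\frac{|\nabla_\Gamma\tilde u(s)-\nabla_\Gamma u(s)|}{\delta}\le C\qquad\text{if }u(s)\ne0.\tag{8}$$

*Proof.* Changing signs if necessary, we assume $q(s)\ge0$. In normal coordinates at $s$, let
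$$S:=\{x\in B'_{r_0}\mid q<1\},\qquad S_k:=\{x\in B'_{r_0}\mid q<1-1/k\}.$$
Let $W_k$ be given by Proposition 2.3 for $S_k$, with profile $\omega_k$. By Harnack's inequality, a subsequence converges locally uniformly outside $\Pi\setminus S$ to a barrier $W$ for $\Pi\setminus S$. We keep only this subsequence, and denote the profile of $W$ by $\omega$.

*Step 1: the margin.* Let $\sigma:=1-\nu\cdot\nabla u$, which is $1-u_y$ in the chart. Take $\varphi\in C_c^\infty(B_{r_0}^+\cup S)$. Since $u=0$ on $S$, the trace of $\nabla_xu$ vanishes there. Integrating by parts in $y$ and then in $x$,
$$\int_{B_{r_0}^+}\partial_y(A'\nabla_xu)\cdot\nabla_x\varphi=\int_{B_{r_0}^+}\operatorname{div}_x(A'\nabla_xu)\,\varphi_y.$$
Together with the equation for $u$, this gives
$$\int_{B_{r_0}^+} A\nabla\sigma\cdot\nabla\varphi=\int_{B_{r_0}^+} G\cdot\nabla\varphi,\qquad G:=(\partial_yA)\nabla u-J(u-f)e.$$
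The field $G$ is bounded in $C^{0,\beta}$. Write $G(0)=(a',a)$. A constant tangential vector integrates to zero against $\nabla\varphi$. Thus $v:=\sigma-ay$ satisfies the same identity with $G$ replaced by $G-(a',aJ)$, which is $O(|X|^\beta)$. The even extension of $v$ is continuous and vanishes on $\Pi\setminus S$. Proposition 2.5 and the inequality $r\le\omega(r)$ give
$$\sup_{B_r^+}|\sigma|\le C\omega(r)\qquad\text{for }r\le r_0/2.\tag{9}$$

*Step 2: the increment.* Fix $k$. For $\delta$ small enough, $|\tilde q|<1$ on $\overline{S_k}$, so $w:=|\tilde u-u|$ vanishes on $\overline{S_k}$. By Lemma 3.1, $\|w\|_{H^1}\le C\delta$ and $-\operatorname{div}(A\nabla w)\le J|\tilde f-f|$ in $B_{r_0}$. Hence $w\le\overline w$, where $\overline w\in w+H^1_0(B_{r_0}\setminus\overline{S_k})$ solves the corresponding equation in $B_{r_0}\setminus\overline{S_k}$. Proposition 2.5, applied to $\overline w$ with the barrier $|y|/W_k$, gives
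$$\sup_{B_r^+}|\tilde u-u|\le C\delta\,\frac{r}{\omega_k(r)}\qquad\text{for }r\le r_0/2,\tag{10}$$
with $C$ independent of $k$.

*Step 3: proof of (7).* If $q(s)<1$, then $0\in S_k$ for large $k$. Dividing (10) by $r$ and letting $r\to0$, we get $|\tilde q(s)-q(s)|\le C\delta/W_k(0)$ for small $\delta$. So the upper limit in (7) is at most $C/W(0)$. By (9), $1-q(s)\le CW(0)$.

*Step 4: proof of (8).* Suppose that $u(s)>0$. Let $\rho\le r_0/16$ be maximal such that $u>0$ on $B'_\rho$. For small $\delta$, the function $\tilde u-u$ satisfies the homogeneous Neumann condition on $B'_{\rho/2}$. The local $W^{2,p}$ estimate gives
$$|\nabla(\tilde u-u)(0)|\le C\Big(\rho^{-1}\sup_{B_\rho^+}|\tilde u-u|+\delta\Big).$$
By (10), the upper limit in (8) is at most $C/\omega(\rho)$. It remains to show that
$$|\nabla_xu(0)|\le C\omega(\rho).\tag{11}$$
This is clear if $\rho=r_0/16$. Otherwise $u(x_*)=0$ at some $x_*\in\Pi$ with $|x_*|=\rho$.

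On $\Gamma$ we have $\sigma=1-q\ge0$. Let $\hat\sigma$ be the harmonic extension of this trace to $\Omega$. By (4), Proposition 3.2 and [12, Theorem 8.34], $\sigma-\hat\sigma$ is bounded in $C^1(\overline\Omega)$, and it vanishes on $\Gamma$. So (9) gives $\hat\sigma(\rho e)\le C\omega(\rho)$. Identifying $B'_{8\rho}$ with its image in $\Gamma$, we deduce from (F2) that
$$\int_{\Gamma\setminus B'_{8\rho}}\frac{\sigma(\xi)}{|\xi-s|^d}\,d\xi\le C\,\frac{\omega(\rho)}\rho.\tag{12}$$

Now $u=u^0+\int_\Gamma\mathcal N(\cdot,\xi)\sigma(\xi)\,d\xi$, where $-\Delta u^0+u^0=f$ and $\partial_{\rm n}u^0=-1$. The function $u^0$ is bounded in $C^2(\overline\Omega)$ by Schauder's estimates. Let $u^1$ be the part of the integral over $B'_{8\rho}$, and let $u^2:=u-u^1$. By (F3) and (12),
$$|D_x^2u^2|\le C\omega(\rho)/\rho\qquad\text{on }B'_{4\rho}.$$
By (F3) and (9), $|\nabla u^1(x,y)|\le C\omega(\rho)\log(2\rho/y)$ for $|x|\le4\rho$ and $0<y\le\rho$. Hence the oscillation of $u^1$ on $B'_{4\rho}$ is at most $C\rho\,\omega(\rho)$. Also $|\nabla u^1(0)|\le C\omega(\rho)$, because $\sigma=0$ on $B'_\rho$. For every unit vector $\xi\in\Pi$ we therefore have
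$$0\le u(x_*+\rho\xi)-u(x_*)\le\rho\,\xi\cdot\nabla_xu^2(0)+C\rho\,\omega(\rho).$$
Thus $|\nabla_xu^2(0)|\le C\omega(\rho)$, and (11) follows. □

**Theorem 3.8.** *Let $\Psi(z):=z-\frac12z|z|$. For all $f,\tilde f\in\mathcal F$,*
$$\|\Psi(\tilde q)-\Psi(q)\|_{L^\infty(\Gamma)}+\big\||\nabla_\Gamma\tilde u|\nabla_\Gamma\tilde u-|\nabla_\Gamma u|\nabla_\Gamma u\big\|_{L^\infty(\Gamma)}\le C\|\tilde f-f\|_{L^p(\Omega)},\tag{13}$$
*and*
$$\|\tilde u-u\|_{C^1(\overline\Omega)}\le C\|\tilde f-f\|_{L^p(\Omega)}^{1/2}.\tag{14}$$

*Proof.* Fix $s\in\Gamma$ and let $f_t:=f+t(\tilde f-f)$ for $0\le t\le1$. The function $t\mapsto\Psi(q_t(s))$ is continuous. Since $\Psi'(z)=1-|z|$, estimate (7) bounds its Dini derivatives by $C\delta$ in absolute value wherever $|q_t(s)|<1$. If $q(s)\ne\tilde q(s)$, there is a subinterval on which $q_t(s)$ passes from one value to the other while staying strictly between them. The mean value inequality on this subinterval bounds the first term of (13).

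Next let $P(t):=|\nabla_\Gamma u_t(s)|\nabla_\Gamma u_t(s)$. A zero of $u_t$ on $\Gamma$ is a local extremum of its trace, so $P(t)\ne0$ implies $u_t(s)\ne0$. By (8), $P$ is $C\delta$-Lipschitz on each interval where it does not vanish. Using its first and last zeros, if there are any, we get $|P(1)-P(0)|\le C\delta$.

We have $|\Psi(a)-\Psi(b)|\ge\frac14|a-b|^2$ on $[-1,1]$, and $\big||a|a-|b|b\big|\ge\frac12|a-b|^2$ for vectors. So (13) gives $|\nabla(\tilde u-u)|\le C\delta^{1/2}$ on $\Gamma$. Each $v=\partial_j(\tilde u-u)$ solves $-\Delta v+v=\partial_j(\tilde f-f)$. By [12, Theorem 8.16], $\|v\|_{L^\infty(\Omega)}\le C\delta^{1/2}+C\delta$. As $\delta\le C$, this and Lemma 3.1 prove (14). □

**Corollary 3.9.** *Let $h,\tilde h$ solve the classical Signorini problem, that is (SP) with $\Gamma_{\rm S+}=\Gamma$, for $g,\tilde g\in\mathcal F$. Then*
$$\|(\partial_{\rm n}\tilde h)^2-(\partial_{\rm n}h)^2\|_{L^\infty(\Gamma)}+\|\tilde h-h\|^2_{C^1(\overline\Omega)}\le C\|\tilde g-g\|_{L^p(\Omega)}.$$

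*Proof.* By the regularity theorem recalled in Appendix A, $0\le\partial_{\rm n}h\le C_1$ uniformly for $g\in\mathcal F$. Fix $\phi\in C^\infty(\overline\Omega)$ with $\phi=0$ and $\partial_{\rm n}\phi=-1$ on $\Gamma$. Then $u:=\phi+h/C_1$ solves (TP) with the load $-\Delta\phi+\phi+g/C_1$, and $\Psi(q)=\frac12-\frac12(\partial_{\rm n}h/C_1)^2$. Apply Theorem 3.8 with a larger $M$. □

### 3.4 The derivative of the friction force

**Theorem 3.10.** *Let $t\in[0,1]\mapsto f_t\in\mathcal F$ be $L$-Lipschitz in $L^p(\Omega)$.*

(i) *For a.e. $t$, the derivative $u_t'$ exists in $H^1(\Omega)$, it satisfies $-\Delta u_t'+u_t'=f_t'$, and $\partial_{\rm n}u_t'=-\partial_tq_t\in L^1(\Gamma)$. The boundary conditions of (SP), for the decomposition associated with $u_t$, hold a.e. on $\Gamma$.*

(ii) *Suppose also that $f_t$ is nondecreasing in $t$. Then, for every $s\in\Gamma$, the function $t\mapsto q_t(s)$ is absolutely continuous and*
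$$\big|\{t\in[0,1]\mid |\partial_tq_t(s)|>\lambda\}\big|\le CL\lambda^{-2}\qquad\text{for all }\lambda>0.\tag{15}$$
*Consequently $\int_0^1\|\partial_{\rm n}u_t'\|^m_{L^m(\Gamma)}\,dt<\infty$ for every $1\le m<2$.*

(iii) *Under the assumption of (ii), $\partial_{\rm n}u_t'\notin L^2(\Gamma)$ for a.e. $t$ such that $f_t'\ne0$ and some component of $\Gamma$ meets both $\Gamma_{\rm D}^{u_t}$ and $\Gamma_{\rm N}^{u_t}$.*

*Proof.* (i) The function $q_t(s)$ is jointly continuous. Lemma 3.3 and monotone convergence along dyadic partitions give $\int_\Gamma\operatorname{Var}_tq_t(s)\,ds\le CL$. By (13), $t\mapsto q_t(s)$ is locally Lipschitz on the open set where $|q_t(s)|<1$, and it takes at most two values elsewhere. It therefore maps null sets to null sets. By the Banach–Zarecki theorem it is absolutely continuous for a.e. $s$. Thus $t\mapsto q_t$ belongs to $W^{1,1}(0,1;L^1(\Gamma))$ and is a.e. differentiable in $L^1(\Gamma)$.

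The Lipschitz maps $t\mapsto u_t\in H^1(\Omega)$ and $t\mapsto f_t\in L^p(\Omega)$ are a.e. differentiable by reflexivity. At a common point of differentiability $t\in(0,1)$, we differentiate (3) for smooth $\varphi$. This gives the equation for $u_t'$ and $\partial_{\rm n}u_t'=-\partial_tq_t$.

If $|q_t(s)|=1$, then $\tau\mapsto q_\tau(s)$ has an extremum at $t$. If $u_t(s)=0$, then $\tau\mapsto u_\tau(s)$ has a local extremum at $t$, because $q_\tau(s)$ avoids one of the values $\pm1$ for $\tau$ near $t$. Taking a.e. convergent difference quotients from both sides, we obtain $\partial_{\rm n}u_t'=0$ a.e. outside $\Gamma_{\rm D}^{u_t}$, and $u_t'=0$ a.e. outside $\Gamma_{\rm N}^{u_t}$. All the boundary conditions follow.

(ii) By Lemma 3.3, $q_t(s)$ is nondecreasing in $t$. The argument in (i) now gives absolute continuity for every $s$. By (13), $(1-|q_t(s)|)\,\partial_tq_t(s)\le CL$ for a.e. $t$. Therefore
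$$\lambda\,\big|\{t\mid\partial_tq_t(s)>\lambda\}\big|\le\int_{\{t\,\mid\,1-|q_t(s)|<CL/\lambda\}}\partial_tq_t(s)\,dt\le\frac{2CL}\lambda .$$
This is (15). The last claim follows by integration in $\lambda$ and $s$.

(iii) The sets $\Gamma_{\rm D}^{u_t}$ and $\Gamma_{\rm N}^{u_t}$ are relatively open, and $f_t'\ge0$. If $\partial_{\rm n}u_t'\in L^2(\Gamma)$, then $u_t'$ is a strong solution by (i), contrary to Theorem 3.6. □

**Remark 3.11.** There is also a bound at a prescribed time. Suppose that $f_t\in\mathcal F$ is differentiable at $t=0$ in $L^p(\Omega)$, and that $u_0'$ exists in $H^1(\Omega)$, as in [1]. Near a point of $\Gamma_{\rm D}^{u_0}$, the difference quotients of $u_t$ vanish on $\Gamma$ for small $t$, so they converge locally in $W^{2,p}$. Dividing (13) by $t$ gives
$$(1-|\partial_{\rm n}u_0|)\,|\partial_{\rm n}u_0'|\le C\|f_0'\|_{L^p(\Omega)}\qquad\text{on }\Gamma_{\rm D}^{u_0}.$$

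## 4 Illustration with two examples

**Optimality of the exponent.** Suppose that $\Omega$ coincides with $\{y>0\}$ near $0$, and take $\phi$ as in Corollary 3.9. Let $\eta$ be a product of nonnegative one-variable cutoffs, each equal to $1$ near $0$, with support in that neighborhood. For small $\varepsilon>0$ and small $t\ge0$, set
$$U_t:=\operatorname{Re}(x_1-t+iy)^{3/2},\qquad u_t:=\phi+\varepsilon\eta U_t,\qquad f_t:=-\Delta u_t+u_t.$$
On $\Gamma$ we have
$$u_t=\varepsilon\eta\big((x_1-t)^+\big)^{3/2},\qquad q_t=1-\tfrac32\varepsilon\eta\big((t-x_1)^+\big)^{1/2},$$
so $u_t$ solves (TP). The function $U_t$ is harmonic, and $\nabla\eta\cdot\nabla U_t$ vanishes near $\{x_1=t,\ y=0\}$. Hence $f_t$ is bounded in $C^{0,1}(\overline\Omega)$ and $\|f_t-f_0\|_{L^\infty}\le Ct$. However,
$$q_0(0)-q_t(0)=\tfrac32\varepsilon\sqrt t .$$
The exponent in (14) is therefore optimal in every dimension.

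**The two-dimensional example of [1].** In [1, Section 4], $\Omega$ is the unit disk and
$$\Gamma_{\rm S+}=\{x_1\le-\tfrac12\},\qquad\Gamma_{\rm D}=\{|x_1|<\tfrac12\},\qquad\Gamma_{\rm S-}=\{x_1\ge\tfrac12\}.$$
The derivative of the load is
$$g=\tfrac12(|X|^2-5)\chi(x_1)-2x_1\chi'(x_1)-\tfrac12(|X|^2-1)\chi''(x_1),$$
where $\chi(x_1)=\sin\pi x_1$ for $|x_1|\le\frac12$ and $\chi(x_1)=\operatorname{sign}x_1$ otherwise. The function $g$ is bounded and odd in $x_1$. For $x_1<0$, its first term is positive and the other two are nonnegative.

A strong solution $h$ would be the unique weak solution [1, Propositions 3.6 and 3.8], hence odd in $x_1$. Its trace on the boundary of the left half-disk would be nonnegative, so $h$ would be positive inside that half-disk. By Proposition 3.5, either $h$ or $\partial_{\rm n}h$ would vanish on the whole left half-circle. Hopf's lemma excludes the first case on $\Gamma_{\rm S+}$ and the second on $\Gamma_{\rm D}$. So there is no strong solution.

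The decomposition consists of four arcs and is consistent in the sense of [1]. By [1, Proposition 3.8], it follows that $\partial_{\rm n}u_0'\notin L^2(\Gamma)$. The characterization of $u_0'$ as a weak solution is not affected.

## 5 Concluding remarks

The square-root behavior of the stress at a straight, moving stick-slip front is the worst that can occur for Hölder continuous loads on a smooth domain. Neither the irregularity of the stick zone nor changes in its topology lower the exponent. For monotone loading with partial slip, the appropriate class for $\partial_{\rm n}u_t'$ is $L^m(\Gamma)$ with $m<2$.

We do not know whether Theorem 3.10(ii) extends to affine paths with a sign-changing increment. The proofs rely on the maximum principle and do not cover linear elasticity.

## A Regularity of the solution to the Tresca-type problem

We prove Proposition 3.2. The $H^2$ bound goes back to Brezis [6]. The separation of the two slip directions is due to Allen, Lindgren and Petrosyan [2] for harmonic functions and a flat boundary. We give a proof in our setting.

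We use the following theorem of Uraltseva [23] (see also [18, Theorem 1]). Consider the thin obstacle problem in $B_1$, with zero obstacle on $B_1'$, Lipschitz symmetric uniformly elliptic coefficients and a bounded right-hand side. Its solutions belong to $C^{1,\beta}(\overline{B_{1/2}^+})$ for some $\beta>0$, with a bound depending only on these data and on the $L^2$-norm of the solution.

*Step 1: $H^2$ and Lipschitz bounds.* Since $|q|\le1$, the $L^p$ theory of the Neumann problem gives $\|u\|_{W^{1,p}}\le C$. Let $Y$ be a smooth vector field tangent to $\Gamma$, with flow $\Phi_\tau$. Test (3) with $\varphi\circ\Phi_{-\tau}$, change variables on the left-hand side, and subtract (3). For $w:=u\circ\Phi_\tau-u$ and $\mu:=q\circ\Phi_\tau-q$, we get $\mu w\ge0$ and
$$\Big|\langle w,\varphi\rangle_{H^1(\Omega)}+\int_\Gamma\mu\varphi\Big|\le C|\tau|\,\|\varphi\|_{W^{1,p'}(\Omega)}.$$
By Lemma 3.1, $Y\cdot\nabla u$ is bounded in $H^1\cap L^\infty$. The equation then bounds $u$ in $H^2(\Omega)$. Finally $\nu\cdot\nabla u$ has the bounded trace $q$, so it is bounded by (4) and [12, Theorem 8.16]. Thus $\|\nabla u\|_{L^\infty}\le C$.

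*Step 2: flatness at zeros.* We claim that for each $\varepsilon>0$ there is $r_\varepsilon>0$ with the following property. If $f\in\mathcal F$, $s\in\Gamma$, $u(s)=0$ and $r\le r_\varepsilon$, then in normal coordinates at $s$,
$$|u-ay|\le\varepsilon r\ \text{ in }B_r^+\qquad\text{for some }a\in\mathbb R.$$

Otherwise, rescaled counterexamples $u_k(r_k\cdot)/r_k$ with $r_k\to0$ converge along a subsequence to a Lipschitz function $U$ with $U(0)=0$ that is not a multiple of $y$. It is harmonic for $y>0$, and $U_y\in\partial|\cdot|(U)$ on $\Pi$ in the weak sense.

Let $i<d$. The truncation argument of Lemma 3.1, applied to difference quotients, shows that the even extensions of $(\partial_iU)^\pm$ are subharmonic in $\mathbb R^d$. The average over $B_R$ of a bounded subharmonic function tends to its supremum as $R\to\infty$. So $(\partial_iU)^\pm(R\,\cdot)$ converge in $L^1_{\rm loc}$ to their suprema. One of the two suprema is zero, because the product of the two functions is zero.

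Along a subsequence, $U(R\,\cdot)/R$ thus converges to a solution $\xi\cdot x+ay$ of the same problem, with $|\xi_i|=\|\partial_iU\|_{L^\infty}$. The condition $a\in\partial|\cdot|(\xi\cdot x)$ for a.e. $x$ forces $\xi=0$. Hence $U$ is a multiple of $y$, a contradiction.

*Step 3: one sign near a zero.* Let $\lambda:=1/(2d+1)$ and $\varepsilon:=\lambda/4$, and let $r\le r_\varepsilon$. By symmetry assume $a\ge0$, so that $u\ge-\varepsilon r$ in $B_r^+$. For $x_0\in B'_{r/2}$, consider
$$b:=\frac\lambda r\big(2d\,y^2-|x-x_0|^2\big)-\frac y2\qquad\text{in }x_0+B^+_{r/2}.$$
On the spherical part of the boundary, $b=y^2/r-y/2-\varepsilon r\le u$. Inside, for a small $r$ independent of $f$ and $s$,
$$\operatorname{div}(A\nabla b)\ge\frac{(2d+2)\lambda}r-C\ge J(u-f).$$
At points of $\Pi$ where $u<b$, we have $u<0$, so $u_y=-1<b_y$. Testing with $(b-u)^+$ gives $u\ge b$. In particular $u(x_0)\ge0$.

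*Step 4: conclusion.* By Step 3, $u$ does not change sign on any geodesic ball of $\Gamma$ of a certain fixed radius. Where $u\ge0$, the function $v:=u-y$ satisfies $v\ge0$, $v_y\le0$ and $vv_y=0$ on $\Pi$. Its even extension solves a thin obstacle problem with a bounded right-hand side. Where $u\le0$, the same holds for $-u-y$. Uraltseva's theorem and interior estimates give the $C^{1,\beta}$ bound. □
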